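\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Reweighted pick-freeze for near-optimal factor fixing\\ in bounded high-dimensional models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of a function of $p$ independent inputs are needed to decide which inputs to keep. The function takes values in $[-1,1]$ and need not be additive, sparse or smooth. We give a sequential pick-freeze method which, with high probability, minimizes the unexplained variance plus $\lambda$ times the number of inputs kept, up to any fixed factor in $(1,2]$. It uses $\mathcal O(\lambda^{-1}\log p)$ evaluations times a power of $\log(1/\lambda)$. For $3/p\le\lambda\le1/3$, this is optimal up to such a power. In particular, $\tO(s\eps^{-1}\log p)$ evaluations find $\mathcal O(s/\eps)$ inputs that explain, up to $\eps$, as much variance as the best $s$ inputs. A sequential design is necessary: for functions of $s$ inputs, constant accuracy and $10s\le p\le s^{\mathcal O(1)}$, the optimal cost with a fixed number $r$ of stages is $s^{1+1/r}$, up to logarithmic factors.
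\end{abstract}

\section{Introduction}

\subsection{Context: Sobol indices and factor fixing}

Let $Y=f(X_1,\dots,X_p)$ be the output of a model with independent inputs. One of the main uses of sensitivity analysis is \emph{factor fixing}: a small set $J$ of inputs is kept and the others are removed from the study \cite{sobol,saltelli}. The price of this simplification is the unexplained variance
\[
R(J)=\E\big(Y-\E[Y\mid X_J]\big)^2,
\]
which is the unnormalized total Sobol index of the discarded group. If keeping an input costs $\lambda$, the best compromise has value
\begin{equation}\label{e:opt}
\OPT_\lambda=\min_{K\subset\{1,\dots,p\}}\big(R(K)+\lambda|K|\big).
\end{equation}

For an additive model, \eqref{e:opt} is solved by thresholding the first-order indices. With interactions, the inputs have to be chosen jointly. For instance, let $Y$ be the product of $m\ge2$ independent uniform signs. Whatever $m$ is, their first-order indices are $0$ and their total indices are $1$. Yet all of them should be kept if $\lambda m<1$, and none if $\lambda m>1$.

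\subsection{High-dimensional contexts with interactions}

De Castro and Janon \cite{dcj} set the goal of finding the $s$ relevant inputs from about $s\log p$ evaluations. They freeze $n$ random groups of inputs, estimate the index of each group, and decode with the Lasso. Their analysis requires an additive, exactly sparse model and Gaussian Monte Carlo errors. Moreover, the quantity which is of order $s\log p$ is $n$, and each group requires a Monte Carlo sample of some size $N$. With errors of size $N^{-1/2}$, their detection thresholds are at least of order $(\log p/(nN))^{1/2}$. The smallest of $s$ indices is at most $1/s$, so these bounds call for a budget $nN$ of order $s^2\log p$ or more.

In approximation theory, interactions are treated under smoothness assumptions or with a bound on their order \cite{dpw,tv}. The results closest to ours concern Boolean functions, where a function of $s$ inputs is called an $s$-junta. Exact juntas can be tested with $\tO(s/\eps)$ queries \cite{blais}. For functions which are only near a junta, Blais, Canonne, Eden, Levi and Ron \cite{bcelr} apply submodular minimization to a criterion of the form \eqref{e:opt}. Iyer, Tal and Whitmeyer \cite{itw}, building on \cite{dmn}, reduce to $\mathcal O(s/\eps^2)$ inputs whose correlation with $f$ is within $\eps$ of that of the best $s$. Both results are stated with $\mathrm{poly}(s,1/\eps)$ queries. To our knowledge, a reduction of this kind at a cost nearly linear in $s$ was available only with quantum queries \cite{blyyz}; see \cite{ty} for a recent account.

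We reach the goal of \cite{dcj}, up to logarithmic factors and counting every evaluation, for arbitrary bounded models with independent inputs. The method keeps their Bernoulli design, but revises the freezing probabilities over a logarithmic number of stages. We also prove that no single-stage design can do the same.

\subsection{Organization of the paper}

Section \ref{s:method} describes the method. It states the main result, an oracle inequality for \eqref{e:opt} (Theorem \ref{t:main}), and a nearly matching lower bound (Theorem \ref{t:count}). It also obtains the two testing results quoted above with a number of queries nearly linear in $s$ (Corollary \ref{c:junta}). Section \ref{s:stages} determines how the cost depends on the number of stages (Theorem \ref{t:stages}). Appendix \ref{a:upper} analyses the method, Appendix \ref{a:lower} proves the lower bound of Section \ref{s:stages}, and Appendix \ref{a:junta} treats junta testing.

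\section{A reweighted version of Sobol's method}\label{s:method}

\subsection{Notation and model}

Write $[p]=\{1,\dots,p\}$. The inputs are independent, take values in arbitrary measurable spaces, and can be sampled. Unless stated otherwise, $f$ is measurable and $|f|\le1$. A procedure has $r$ \emph{stages} if it chooses its evaluation points in $r$ batches, each of which may depend on earlier results and on internal randomness. Budgets are worst-case. The letters $C,c$ denote positive universal constants, and $\tO$ hides powers of logarithms of the parameters other than $p$.

Let $f=\sum_{A\subset[p]}f_A$ be the Hoeffding decomposition. Its terms are orthogonal, and $\E[Y\mid X_K]=\sum_{A\subset K}f_A(X)$. Put $\sigma_A^2=\E f_A(X)^2$ for $A\neq\emptyset$ and $\sigma_\emptyset^2=0$. Then $\sum_A\sigma_A^2\le1$, and
\[
V(K):=\Var\big(\E[Y\mid X_K]\big)=\sum_{A\subset K}\sigma_A^2,
\qquad R(K)=\sum_{A\not\subset K}\sigma_A^2 .
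\]
For $F\subset[p]$, the point $X^F$ is obtained from $X$ by keeping the coordinates in $F$ and drawing the others afresh.

\subsection{Weighted pick-freeze}

Given weights $w\in[0,1]^p$, put $w(A)=\sum_{i\in A}w_i$ and
\[
\phi_i(w)=\sum_{A\ni i}\frac{w_i}{w(A)}\,\sigma_A^2,
\]
with $\phi_i(w)=0$ if $w_i=0$. Thus each interaction is shared among its members in proportion to their weights. These are the weighted Shapley values \cite{ks} of the game $V$. Equal weights give the Shapley effects of \cite{owen}, called normalized influences in \cite{itw}. The Monte Carlo scheme of \cite{goda} estimates them with $p+1$ evaluations per sample. We need a cost that is logarithmic in $p$ and nearly linear in the inverse of the smallest value to be detected.

\begin{prop}[Coordinatewise error bound]\label{p:est}
Let $\tau,\delta\in(0,1/2]$ and $D\ge0$, and set $\Lambda=D+2\log(8/\tau)$. Suppose that $|f|\le1$ and that the nonzero weights lie in $[e^{-D},1]$. There is a single-stage procedure with at most
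\[
C\,\frac{\Lambda}{\tau}\,\log^3\Big(\frac\Lambda\tau\Big)\log\Big(\frac p\delta\Big)
\]
evaluations whose output satisfies, with probability at least $1-\delta$,
\begin{equation}\label{e:est}
|\widehat\phi_i-\phi_i(w)|\le\sqrt{\tau\,\phi_i(w)}\qquad\text{for all }i\in[p].
\end{equation}
\end{prop}
\begin{proof}
The estimator is defined and analysed in Appendix \ref{a:est}.
\end{proof}

The estimator draws many replicates $X^F$ of one base point $X$, freezing input $i$ with probability $e^{-tw_i}$ for a random scale $t$. It correlates the outputs with the freezing indicators, then thresholds and squares the coefficients \emph{before} averaging over base points. This keeps the noise of a small $\phi_i$ small. For equal weights on the Boolean cube, a related approximation by squared first-order coefficients at several scales appears in \cite{itw}.

\subsection{Selection of the inputs}

An input whose share exceeds $\lambda$ has its weight lowered. It is then frozen more often, and part of its share passes to the inputs with which it interacts. We keep the inputs whose weights are lowered many times. The update rule and its analysis by level sets are adapted from the proportional allocation algorithm for bipartite matching of Agrawal, Zadimoghaddam and Mirrokni \cite{azm}.

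\bigskip\hrule
\subsubsection*{Summary of the method ``Reweighted Pick-Freeze''}
\begin{enumerate}
\item Given $\lambda,\eta,\delta$, set
\[
\gamma=\tfrac14\log(1+\eta),\quad M=\Big\lceil\frac1\gamma\Big\rceil,\quad
G=\Big\lceil\frac1\gamma\log\frac{2}{\gamma\lambda}\Big\rceil,\quad T=MG+1 .
\]
Start with counters $n_1=\dots=n_p=0$.
\item Repeat $T$ times:
\begin{enumerate}
\item set $w_i=e^{-\gamma n_i}$ for all $i$;
\item compute $\widehat\phi$ by Proposition \ref{p:est}, with $\tau=\gamma^2\lambda$, $D=\gamma T$ and failure probability $\delta/T$;
\item add $1$ to $n_i$ for every $i$ such that $\widehat\phi_i>\lambda$.
\end{enumerate}
\item Form the sets $J_h=\{i:n_i>hG\}$, for $h=0,\dots,M$.
\item Return $J=J_h$, where $h\in\{0,\dots,M-1\}$ minimizes $|J_h\setminus J_{h+1}|$.
\end{enumerate}
\hrule\bigskip

\begin{thm}[Oracle inequality]\label{t:main}
Suppose that the inputs are independent and $|f|\le1$. Let $\lambda,\delta\in(0,1/2]$ and $\eta\in(0,1]$, and set $\ell=\log(2/(\eta\lambda))$. The method has at most $C\eta^{-2}\ell$ stages and uses at most
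\[
C\,\frac{\ell^5}{\eta^5\lambda}\,\log\Big(\frac{p\ell}{\eta\delta}\Big)
\]
evaluations. With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{e:oracle}
R(J)+\lambda|J|\le(1+\eta)\,\OPT_\lambda
\end{equation}
and, simultaneously for all $K\subset[p]$,
\begin{align}
V(K)-V(K\cap J)&\le(1+\eta)\,\lambda|K|,\label{e:miss}\\
\lambda\,|J\setminus K|&\le(1+\eta)\,R(K).\label{e:extra}
\end{align}
\end{thm}
\begin{proof}
See Appendix \ref{a:main}.
\end{proof}

\noindent\textbf{Remark 1:} There is no additive remainder in \eqref{e:oracle}. By \eqref{e:miss}, every small set of inputs keeps nearly all of its explained variance when intersected with $J$. By \eqref{e:extra}, $J$ contains no input on which $f$ does not depend. Besides calling $f$, the method needs $\mathcal O(p)$ arithmetic operations and random draws per evaluation.

\begin{cor}[Comparison with the best $s$ inputs]\label{c:best}
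Suppose that $|f|\le1$. Let $s\ge1$, $\eps\in(0,1]$ and $R_s=\min_{|K|\le s}R(K)$. With $\tO(s\eps^{-1}\log(p/\delta))$ evaluations in $\mathcal O(\log(2s/\eps))$ stages, one finds with probability at least $1-\delta$ a set $J$ such that
\[
R(J)\le R_s+\eps\qquad\text{and}\qquad|J|\le s\,(1+4R_s/\eps).
\]
\end{cor}
\begin{proof}
Take $\eta=1$ and $\lambda=\eps/(2s)$, and let $K$ attain $R_s$. By \eqref{e:miss},
\[
R(J)\le R(K\cap J)=R(K)+V(K)-V(K\cap J)\le R_s+\eps .
\]
By \eqref{e:extra}, $|J\setminus K|\le4sR_s/\eps$.
\end{proof}

\noindent\textbf{Remark 2 (unbounded outputs):} Let $Y\in L^2$, and suppose that a level $b\ge1$ with $\E(|Y|-b)_+^2\le\eps$ is known. Clip $f$ to $[-b,b]$, divide by $b$, and apply the corollary with accuracy $\eps/b^2$. Both $\sqrt{R(K)}$ and $\sqrt{V(K)-V(K\cap J)}$ are norms of orthogonal projections of $f$, so clipping changes them by at most $\sqrt\eps$. Hence $R(J)\le R_s+4\eps$ and $|J|\le s(9+8R_s/\eps)$, at cost $\tO(b^2s\eps^{-1}\log(p/\delta))$. Under a fixed exponential tail bound, $b$ is logarithmic in $1/\eps$.

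\medskip
\noindent\textbf{Remark 3 (additive models):} In the setting of \cite{dcj} with $\Var Y=1$, equal weights give $\phi_i=S_i$, the $i$-th Sobol index. Let $S_{\min}$ be a known lower bound on the nonzero indices, and clip as above with $\eps=S_{\min}/4$. The quantity $\sqrt{\phi_i}$ is a seminorm of $f$ dominated by the $L^2$ norm. So after clipping $\phi_i\ge S_{\min}/4$ on the support, and $\phi_i=0$ elsewhere. Proposition \ref{p:est} with $\tau=S_{\min}/(5b^2)$ then recovers the support as $\{i:\widehat\phi_i>0\}$. The cost is $\tO(b^2S_{\min}^{-1}\log(p/\delta))$, in place of the dependence on $S_{\min}^{-2}$ in the bounds of \cite{dcj}.

\medskip
For fixed $\eta,\delta$ and $3/p\le\lambda\le1/3$, the next result shows that the budget of Theorem \ref{t:main} is optimal up to a power of $\log(1/\lambda)$.

\begin{thm}[Lower bound for all designs]\label{t:count}
Let the inputs be uniform signs, let $0<\lambda\le1/3$, and suppose that $m=\lfloor1/(3\lambda)\rfloor\le p$. If a procedure with $N$ evaluations achieves $R(J)+\lambda|J|\le2\,\OPT_\lambda$ with probability at least $1/2$ for every $f:\{\pm1\}^p\to\{\pm1\}$, then
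\[
N\ge m\log_2\Big(\frac p{4m}\Big)-1 .
\]
\end{thm}
\begin{proof}
Let $f(x)=\prod_{i\in A}x_i$, where $A$ is uniform among the sets of size $m$. Then $\OPT_\lambda\le\lambda m\le1/3$, and $R(J)=1$ unless $J\supset A$. A successful output therefore contains $A$ and has at most $2m$ elements, so a given output succeeds for at most $4^m$ sets $A$. Once the internal randomness is fixed, there are at most $2^N$ outputs. Hence $2^N4^m\ge\frac12\binom pm\ge\frac12(p/m)^m$.
\end{proof}

\subsection{Application to tolerant junta testing}

For $f:\{\pm1\}^p\to\{\pm1\}$ and uniform inputs, let $d_s$ be the minimum of $\Prob(f(X)\ne g(X))$ over Boolean $s$-juntas $g$. When the inputs need not be named, the factor $\log p$ disappears.

\begin{cor}\label{c:junta}
Let $s\ge1$ and $0<\eps\le1/12$. For Boolean $f$, each of the following can be done with probability at least $2/3$ and a number of queries independent of $p$.
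\begin{enumerate}
\item With $\tO(s\eps^{-2})+\mathcal O(\eps^{-4})$ queries, compute $\widehat d$ such that
$d_{\lfloor4s/\eps^2\rfloor}-\eps\le\widehat d\le d_s+\eps$.
\item With $\tO(s/\eps)$ queries, distinguish $d_s\le\eps$ from $d_{2s}\ge6\eps$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{a:junta}.
\end{proof}

The first task is that of \cite[Theorem 1.4]{itw}. The second, with $d_{4s}$ and $16\eps$ in place of $d_{2s}$ and $6\eps$, is that of \cite[Theorem 1.1]{bcelr}. Both were solved there with $\mathrm{poly}(s,1/\eps)$ queries.

\section{Breaking the quadratic bottleneck}\label{s:stages}

By Remark 3, one stage is enough for additive models. With interactions, a large group of inputs can mask the others until it has been identified and frozen. The following theorem measures this effect, which is already present for exactly sparse models.

\begin{thm}[Cost of $r$ stages]\label{t:stages}
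Let $r,s\ge1$ be integers.
\begin{enumerate}
\item[(a)] Let $\eps,\delta\in(0,1/2]$. Suppose that $|f|\le1$ and that $f$ depends on at most $s$ inputs. There is an $r$-stage procedure with at most
\[
C\,r\,\eps^{-1}s^{1+1/r}\log^4(s/\eps)\log(pr/\delta)
\]
evaluations which returns, with probability at least $1-\delta$, a set $J$ with $|J|\le s$ and $R(J)\le\eps$.
\item[(b)] Let $s\ge240(r+1)$ and $p\ge10s$, and let the inputs be uniform signs. Suppose that an $r$-stage procedure with $N$ evaluations returns, for every Boolean $s$-junta and with probability at least $1/2$, a set $J$ with $|J|\le p/10$ and $R(J)\le1/2$. Then
\[
N\ge c\,\frac{s^{1+1/r}}{r^2\log s}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (b) is proved in Appendix \ref{a:lower}. We prove (a).

\noindent$\bullet$ Set $\tau=\eps s^{-1-1/r}$ and $K_0=\emptyset$. At stage $j$, give weight $0$ to the inputs in $K_{j-1}$ and weight $1$ to the others. Apply Proposition \ref{p:est} with $D=0$ and failure probability $\delta/r$, and put $K_j=K_{j-1}\cup\{i:\widehat\phi_i>0\}$. Return $J=K_r$. The budget is as stated.

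\noindent$\bullet$ Suppose that \eqref{e:est} holds at every stage. Then $\widehat\phi_i>0$ implies $\phi_i>0$, so only relevant inputs are selected. Also, $\widehat\phi_i\le0$ implies $\phi_i\le\tau$. At most $s$ of the $\phi_i$ are nonzero, so at stage $j$
\[
\sum_{A\not\subset J}\sigma_A^2\,\frac{|A\setminus K_j|}{|A\setminus K_{j-1}|}\le\sum_{i\notin K_j}\phi_i\le s\tau .
\]

\noindent$\bullet$ If $A\not\subset J$ and $\sigma_A\neq0$, the product of these $r$ ratios is $|A\setminus J|/|A|\ge1/s$. Their arithmetic mean is thus at least $s^{-1/r}$. Averaging the display over $j$ gives $s^{-1/r}R(J)\le s\tau$, that is, $R(J)\le\eps$.
\end{proof}

\noindent\textbf{Remark 4:} For $r=1$, part (b) says that every design fixed in advance needs $cs^2/\log s$ evaluations, whatever the decoder. If $10s\le p\le s^{\mathcal O(1)}$, a budget of $\tO(s\log p)$ requires a number of stages of order at least $\log s/\log\log s$. At constant accuracy, the $\mathcal O(\log s)$ stages of Corollary \ref{c:best} are then optimal up to a factor $\log\log s$.

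\section{Conclusions}

For bounded models with independent inputs, penalized factor fixing costs about $\lambda^{-1}\log p$ evaluations, whatever the interactions. To reach this cost in the presence of interactions, the design has to be revised several times, and Theorem \ref{t:stages} says how often.

The results are theoretical. The constants, the powers of the logarithms and the dependence on $\eta$ have not been optimized, and we report no numerical experiments. We also do not solve the problem under the exact constraint $|J|\le s$ for non-sparse models: Corollary \ref{c:best} may keep more than $s$ inputs.

\appendix

\section{Proof of the upper bounds}\label{a:upper}

\subsection{Proof of Proposition \ref{p:est}}\label{a:est}

We combine medians of means \cite{ny} with a multilevel Monte Carlo sum \cite{giles}. We shall use twice the following consequence of Hoeffding's inequality. If $\kappa$ is odd and each of $\kappa$ independent variables lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-\kappa/8}$.

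\subsubsection*{Step 1: A representation by squares}

Let $t>0$ and $a_i=e^{-tw_i}$. Given $(t,X)$, a \emph{replicate} is obtained by putting each $i$ in $F$ independently with probability $a_i$, drawing $X^F$, and evaluating $f(X^F)$. Define
\[
\zeta_i=\sqrt{2tw_i}\;\frac{\mathbf 1_{\{i\in F\}}-a_i}{1-a_i},
\qquad g_i=g_i(t,X)=\E\big[f(X^F)\zeta_i\mid t,X\big],
\]
with $\zeta_i=0$ if $w_i=0$. For $u=tw_i>0$ we have $\E[\zeta_i^2\mid t,X]=2u/(e^u-1)\le2$. Therefore
\begin{equation}\label{e:var}
\E\big[f(X^F)^2\zeta_i^2\mid t,X\big]\le2,\qquad|g_i|\le\sqrt2 .
\end{equation}

We have $\E[f(X^F)\mid t,X,F]=\sum_{A\subset F}f_A(X)$. Moreover, $\E[\mathbf 1_{\{A\subset F\}}\zeta_i\mid t]$ equals $\sqrt{2tw_i}\,e^{-tw(A)}$ if $i\in A$, and $0$ otherwise. Hence
\[
g_i=\sqrt{2tw_i}\sum_{A\ni i}e^{-tw(A)}f_A(X).
\]
By orthogonality,
\begin{equation}\label{e:int}
\int_0^\infty\E\big[g_i(t,X)^2\big]\frac{dt}t
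=\sum_{A\ni i}\sigma_A^2\int_0^\infty2w_ie^{-2tw(A)}\,dt=\phi_i,
\end{equation}
where $\phi_i=\phi_i(w)$. The last equality is a weighted form of the integral formula of G.~Owen \cite{gowen}.

\subsubsection*{Step 2: Truncation of the scales}

Set $t_0=\tau/16$ and $t_1=4e^D/\tau$, so that $\log(t_1/t_0)=\Lambda$. Let $w_i>0$. The range $t<t_0$ contributes at most $2t_0=\tau/8$ to \eqref{e:int}. The range $t>t_1$ contributes at most $e^{-2t_1w_i}\le e^{-8/\tau}\le\tau/8$.

From now on, $t$ is independent of $X$ and has density $1/(\Lambda t)$ on $[t_0,t_1]$. Put $\bar\phi_i=\Lambda\,\E g_i^2$. For every $i$,
\begin{equation}\label{e:trunc}
0\le\phi_i-\bar\phi_i\le\min(\phi_i,\tau/4)\le\tfrac12\sqrt{\tau\phi_i}.
\end{equation}

\subsubsection*{Step 3: The estimator}

Let $L$ be the least positive integer with $4^L\ge2560(L+1)\Lambda/\tau$. Let $\kappa$ be the least odd integer with $\kappa\ge8\log(24\cdot4^L)$.

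Given $(t,X)$ and $k\ge0$, draw $\kappa$ blocks of $8\cdot4^k$ independent replicates. Let $\widehat g_i^{(k)}$ be the median of the block averages of $f(X^F)\zeta_i$. The same replicates serve for all $i$. Put
\[
\psi_i^{(k)}=\big(|\widehat g_i^{(k)}|-2^{-k}\big)_+^2,\qquad\psi_i^{(-1)}=0 .
\]
For each $k=0,\dots,L$, draw $4^{L-k}$ new independent pairs $(t,X)$. For each pair, compute $\psi^{(k)}$ and $\psi^{(k-1)}$ from new replicates. Let $\Delta_{i,k}$ be the average of $\psi_i^{(k)}-\psi_i^{(k-1)}$ over these pairs, and set
\[
Z_i=\Lambda\sum_{k=0}^L\Delta_{i,k}.
\]
Finally, $\widehat\phi$ is the coordinatewise median of independent copies of $Z$, their number being the least odd integer not smaller than $8\log(p/\delta)$.

No evaluation point depends on a value of $f$, so there is one stage. One copy of $Z$ costs at most $10\kappa(L+1)4^L$ evaluations. Since $\kappa=\mathcal O(L)$, $4^L=\mathcal O(L\Lambda/\tau)$ and $L=\mathcal O(\log(\Lambda/\tau))$, the budget is as stated.

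\subsubsection*{Step 4: Noise control}

Fix $i$. Call a median $\widehat g_i^{(k)}$ \emph{accurate} if $|\widehat g_i^{(k)}-g_i|\le2^{-k}$. By \eqref{e:var} and Chebyshev's inequality, each block average has this precision with conditional probability at least $3/4$. So a median is inaccurate with probability at most $e^{-\kappa/8}$. If it is accurate, then
\[
|g_i|-2^{1-k}\le\big(|\widehat g_i^{(k)}|-2^{-k}\big)_+\le|g_i| .
\]
For the analysis, let $\widetilde\psi_i^{(k)}$ equal $\psi_i^{(k)}$ when the median is accurate and $g_i^2$ otherwise, and let $\widetilde\psi_i^{(-1)}=0$. In all cases,
\begin{equation}\label{e:psi}
0\le g_i^2-\widetilde\psi_i^{(k)}\le2^{2-k}|g_i|\qquad(k\ge-1),
\end{equation}
where the case $k=-1$ uses $|g_i|\le\sqrt2$. Define $\widetilde Z_i$ like $Z_i$, with $\widetilde\psi$ in place of $\psi$. Since $Z_i$ involves at most $3\cdot4^L$ medians,
\[
\Prob(Z_i\ne\widetilde Z_i)\le3\cdot4^Le^{-\kappa/8}\le1/8 .
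\]

\subsubsection*{Step 5: Bias and variance}

The expectations telescope, so $\E\widetilde Z_i=\Lambda\,\E\widetilde\psi_i^{(L)}$. By \eqref{e:psi} and $\Lambda\,\E g_i^2\le\phi_i$,
\[
(\E\widetilde Z_i-\bar\phi_i)^2\le16\cdot4^{-L}\Lambda\phi_i .
\]
Inequality \eqref{e:psi} also gives $|\widetilde\psi_i^{(k)}-\widetilde\psi_i^{(k-1)}|\le2^{3-k}|g_i|$. By independence,
\[
\Var\widetilde Z_i\le\Lambda^2\sum_{k=0}^L\frac{64\cdot4^{-k}\,\E g_i^2}{4^{L-k}}\le64(L+1)4^{-L}\Lambda\phi_i .
\]
Thus $\E(\widetilde Z_i-\bar\phi_i)^2\le80(L+1)4^{-L}\Lambda\phi_i\le\tau\phi_i/32$. It follows that $|\widetilde Z_i-\bar\phi_i|\le\frac12\sqrt{\tau\phi_i}$ with probability at least $7/8$ (almost surely if $\phi_i=0$).

With \eqref{e:trunc} and Step 4, we get $|Z_i-\phi_i|\le\sqrt{\tau\phi_i}$ with probability at least $3/4$. The final median lowers the failure probability to $\delta/p$, and a union bound over $i$ gives \eqref{e:est}.\hfill$\square$

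\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

\subsubsection*{Step 1: Budget and accuracy}

We have $\gamma\asymp\eta$ and $T=\mathcal O(\eta^{-2}\ell)$. Hence $\Lambda=\mathcal O(\ell/\eta)$ and $\log(\Lambda/\tau)=\mathcal O(\ell)$. Each stage costs $\mathcal O(\eta^{-3}\lambda^{-1}\ell^4\log(pT/\delta))$ evaluations, which gives the budget.

Applying Proposition \ref{p:est} conditionally on the past, \eqref{e:est} holds at every stage with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

If $\phi_i>0$, write $\phi_i=\lambda e^{2x}$. Then \eqref{e:est} reads $|\widehat\phi_i/\lambda-e^{2x}|\le\gamma e^x$. So $\widehat\phi_i>\lambda$ implies $2\sinh x>-\gamma$, and $\widehat\phi_i\le\lambda$ implies $2\sinh x\le\gamma$. If $\phi_i=0$, then $\widehat\phi_i=0$. Since $|\sinh x|\ge|x|$, we obtain
\begin{equation}\label{e:test}
\widehat\phi_i>\lambda\ \Longrightarrow\ \phi_i\ge e^{-\gamma}\lambda,
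\qquad
\widehat\phi_i\le\lambda\ \Longrightarrow\ \phi_i\le e^{\gamma}\lambda .
\end{equation}

\subsubsection*{Step 2: The final shares are balanced}

Let one update change $w$ into $w'$. For all $A$, we have $e^{-\gamma}w(A)\le w'(A)\le w(A)$. Consequently,
\begin{align*}
e^{-\gamma}\phi_i(w)&\le\phi_i(w')\le\phi_i(w)&&\text{if $n_i$ is increased,}\\
\phi_i(w)&\le\phi_i(w')\le e^\gamma\phi_i(w)&&\text{otherwise.}
\end{align*}
From now on, $n_i$, $w_i=e^{-\gamma n_i}$ and $\phi_i=\phi_i(w)$ denote the values after the last update.

If $n_i\ge1$, consider the last stage at which this counter was increased. By \eqref{e:test}, the share of $i$ is at least $e^{-2\gamma}\lambda$ just after that stage, and it does not decrease later. If $n_i<T$, consider the last stage at which the counter was not increased. The share is at most $e^{2\gamma}\lambda$ just after that stage, and it does not increase later. With $y_i=\min(\phi_i,\lambda)$, this gives
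\begin{equation}\label{e:bal}
\lambda\le e^{2\gamma}y_i\quad\text{if }n_i\ge1,
\qquad
\phi_i\le e^{2\gamma}y_i\quad\text{if }n_i<T .
\end{equation}
Write $y(K)=\sum_{i\in K}y_i$. Since $y([p])\le\Var Y\le1$, we have $|J_0|\le e^{2\gamma}/\lambda\le2/\lambda$.

\subsubsection*{Step 3: A lower bound on $\OPT_\lambda$}

For any $K$,
\begin{equation}\label{e:dual}
y(K^c)\le\sum_{i\notin K}\phi_i=\sum_{A\not\subset K}\sigma_A^2\,\frac{w(A\setminus K)}{w(A)}\le R(K).
\end{equation}
As $y(K)\le\lambda|K|$, it follows that $y([p])\le\OPT_\lambda$. This is the weak duality inequality of submodular minimization \cite{edmonds}. Since $J\subset J_0$, inequalities \eqref{e:bal} and \eqref{e:dual} give $\lambda|J\setminus K|\le e^{2\gamma}R(K)$, which proves \eqref{e:extra}.

\subsubsection*{Step 4: Control of the omitted interactions}

Let $J=J_h$ be the output and $I=J_{h+1}$. By the choice of $G$,
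\[
w(I)\le\frac2\lambda\,e^{-\gamma(h+1)G}\le\gamma\,e^{-\gamma hG}.
\]
A set $A\not\subset J$ contains an input outside $I$ of weight at least $e^{-\gamma hG}$. For such a set, $w(A)\le(1+\gamma)\,w(A\setminus I)\le e^\gamma w(A\setminus I)$. Moreover, every $i\notin I$ has $n_i\le MG<T$. So for all $K$,
\begin{equation}\label{e:key}
V(K)-V(K\cap J)=\sum_{A\subset K,\ A\not\subset J}\sigma_A^2
\le e^\gamma\sum_{i\in K\setminus I}\phi_i\le e^{3\gamma}\,y(K\setminus I).
\end{equation}
Since $y_i\le\lambda$, this proves \eqref{e:miss}.

\subsubsection*{Step 5: The oracle inequality}

Taking $K=[p]$ in \eqref{e:key} gives $R(J)\le e^{3\gamma}y(I^c)$. By \eqref{e:bal}, $\lambda|I|\le e^{2\gamma}y(I)$. The choice of $h$ ensures that $|J\setminus I|\le|J_0|/M\le\gamma|J_0|$, whence $\lambda|J\setminus I|\le\gamma e^{2\gamma}y([p])$. Adding these three bounds,
\[
R(J)+\lambda|J|\le e^{3\gamma}(1+\gamma)\,y([p])\le e^{4\gamma}\OPT_\lambda=(1+\eta)\OPT_\lambda .
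\]
This is \eqref{e:oracle}.\hfill$\square$

\section{Designs with few stages}\label{a:lower}

We prove Theorem \ref{t:stages}(b). Functions in which an address selects a random table on a random set of inputs are used for lower bounds in \cite{cstwx,bdk}. We arrange such sets along a tree, so that a stage uncovers little more than one level.

\subsubsection*{Step 1: A random model}

Set $n=s/(40(r+1))\ge6$. Let $m\ge1$ be the largest power of two with $6m^r\le n$. Since $(240(r+1))^{1/r}\le480$, we have $m\ge s^{1/r}/960$. Put $\theta=\log(20s^5)$. Suppose that $N<c\,s^{1+1/r}/(r^2\log s)$. For $c$ small enough, this implies
\begin{equation}\label{e:small}
N\le s^2\qquad\text{and}\qquad rN\theta\le nm/16 .
\end{equation}

Consider the complete $m$-ary tree of depth $r$. The first $r\log_2m\le s/2$ coordinates of $x$ encode a leaf $z(x)$. Let $P$ be the set of the other coordinates, and $p'=|P|\ge0.95\,p$. Independently for each node $v$ of depth $k\in\{0,\dots,r\}$, draw a set $A_v\subset P$ containing each coordinate independently with probability
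\[
q_k=\frac{n}{p'm^k}.
\]
For a leaf $z$, let $B_z$ be the union of the sets $A_u$ over its proper ancestors $u$. Given the sets, draw independent uniformly random functions $\xi_z:\{\pm1\}^{B_z}\to\{\pm1\}$. Define
\[
f(x)=\xi_z(x_{B_z})\prod_{i\in A_z}x_i,\qquad z=z(x).
\]
We have $\E\sum_v|A_v|=(r+1)n=s/40$. So the event $\mathcal A=\{\sum_v|A_v|\le s/2\}$ has probability at least $19/20$, and on it $f$ is an $s$-junta.

Say that a set $J$ \emph{covers} the leaf $z$ if $A_z\subset J\cup B_z$. If it does not, then $\E[Y\mid z(X),X_J]=0$ on the event $z(X)=z$. Hence
\begin{equation}\label{e:cover}
R(J)\ \ge\ \text{the proportion of leaves not covered by }J .
\end{equation}

We show that, for every deterministic procedure, with probability at least $7/10$ the event $\mathcal A$ holds and the procedure fails. Averaging over the internal randomness then contradicts the hypothesis of the theorem.

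\subsubsection*{Step 2: What the procedure learns}

Let $Q_j$ be the set of all points evaluated in stages $1,\dots,j$. We define sets $U_v\subset P$, starting from $U_{\mathrm{root}}=\emptyset$, and record the following information at stage $j$.
\begin{enumerate}
\item Record $A_u$ for every node $u$ of depth $j-1$.
\item Split $Q_j$ into classes. Two points are in the same class if they have the same leaf and agree on $A_u$ for all ancestors $u$ of this leaf of depth at most $j-1$.
\item Let $v$ have depth $j$ and parent $u$. Define $U_v$ as $U_u$ together with all coordinates that are non-constant on some class whose leaf is at or below $v$. Record $A_{v'}\cap U_v$ for every node $v'$ at or below $v$.
\item Record the values of $f$ on $Q_j$.
\end{enumerate}
Let $\mathcal H_j$ be the record after stage $j$, with $\mathcal H_0$ empty. It determines $Q_{j+1}$ if $j<r$, and the output $J$ if $j=r$.

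We claim that, given $\mathcal H_j$, the unrecorded indicators $\mathbf 1_{\{i\in A_v\}}$ keep their original product law. Fix a possible value of $\mathcal H_j$. It determines $Q_j$ and the list of recorded indicators. By induction on the stages, this value occurs exactly when these indicators and $f|_{Q_j}$ take the values it prescribes. It is therefore enough to check that, for sets $(A_v)$ compatible with the record, the conditional law of $f|_{Q_j}$ does not depend on the unrecorded indicators.

Points of different classes use different entries of the tables $\xi_z$, because $j-1<r$. Two points of one class differ only inside $U_v$, where $v$ is the node of depth $j$ on the path to their leaf. So the record determines whether they use the same entry, and it determines the ratio of their factors $\prod_{i\in A_z}x_i$. The entries are independent uniform signs, so these data determine the law of $f|_{Q_j}$. This proves the claim.

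\subsubsection*{Step 3: The explored sets are small}

Take two points of $Q_j$ with the same leaf, and let $u$ be its ancestor of depth $j-1$. Suppose that they differ on more than $\theta/q_{j-1}$ coordinates outside $U_u$. They can be in the same class only if $A_u$ avoids all these coordinates. By Step 2, this has probability at most $e^{-\theta}$ given $\mathcal H_{j-1}$.

There are at most $rN^2\le s^5$ choices of a stage and a pair. So the event $\mathcal B$ that no such pair ever shares a class has probability at least $19/20$.

On $\mathcal B$, compare each point of a class with one fixed member. A class of $k$ points adds at most $k\theta/q_{j-1}$ coordinates to $U_u$. Hence
\[
\sum_{v\text{ of depth }j}|U_v\setminus U_{\mathrm{parent}(v)}|\le\frac{N\theta}{q_{j-1}} .
\]
A node of depth $j$ lies on the path to a proportion $m^{-j}$ of the leaves. By \eqref{e:small}, the average of $|U_z|$ over the leaves is at most
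\[
\sum_{j=1}^r\frac{N\theta}{m^jq_{j-1}}=\frac{rN\theta}{nm}\,p'\le\frac{p'}{16}.
\]
Thus, on $\mathcal B$, at least three quarters of the leaves satisfy $|U_z|\le p'/4$.

\subsubsection*{Step 4: Most leaves are not covered}

Call a leaf \emph{open} if $|P\setminus(U_z\cup J\cup B_z)|\ge p'/2$. This property is determined by $\mathcal H_r$. By Step 2, an open leaf is covered with conditional probability at most $e^{-q_rp'/2}\le e^{-3}$. Let $\mathcal C$ be the event that fewer than a quarter of the leaves are both open and covered. Markov's inequality gives $\Prob(\mathcal C)\ge1-4e^{-3}\ge4/5$.

The event $\mathcal A\cap\mathcal B\cap\mathcal C$ has probability at least $7/10$. Suppose that it holds and that $|J|\le p/10$. Then $|J|+|B_z|\le0.15\,p\le p'/4$, so at least three quarters of the leaves are open. More than half of the leaves are therefore not covered, and $R(J)>1/2$ by \eqref{e:cover}. The procedure fails on this event, as required.\hfill$\square$

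\section{Tolerant junta testing}\label{a:junta}

As in \cite{fkrss,blais,bcelr}, we assign the inputs independently and uniformly to $H$ groups. The groups are themselves independent inputs, so Theorem \ref{t:main} applies to them with $H$ in place of $p$.

\begin{lem}\label{l:group}
Let $m\ge1$ and $\beta\in(0,1]$. Set $\mu=\beta^2/(160m)$ and $H=\lceil40/\mu^2\rceil$. With probability at least $9/10$, every union $U$ of $m'\le m$ groups contains a set $K$ of at most $m'$ inputs with $V(U)-V(K)\le\beta$.
\end{lem}
\begin{proof}
Apply the deterministic argument of Appendix \ref{a:main} to the original inputs, with $\lambda=\mu$, $\eta=1$ and exact values $\widehat\phi=\phi$. By \eqref{e:key}, it gives a set $J^*$ with $|J^*|\le2/\mu$ and a vector $y\in[0,\mu]^p$ with $y([p])\le1$, such that
\[
V(U)-V(U\cap J^*)\le2\,y(U)\qquad\text{for all }U\subset[p].
\]
Two elements of $J^*$ share a group with probability at most $2/(\mu^2H)\le1/20$. Let $W$ be the sum of $y(\Gamma)^2$ over the groups $\Gamma$. Then $\E W\le\mu+1/H\le2\mu$, so $W>40\mu$ with probability at most $1/20$.

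Outside these two events, $K=U\cap J^*$ has at most $m'$ elements, and the Cauchy--Schwarz inequality gives $2y(U)\le2\sqrt{40m\mu}=\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:junta}]
Let $Y_K=\E[Y\mid X_K]$. The distance from $f$ to the Boolean functions of $X_K$ is $d(K)=\frac12(1-\E|Y_K|)$, and $R(K)=1-\E Y_K^2$. Hence, for $K\subset U$,
\begin{equation}\label{e:dist}
2d(K)\le R(K)\le4d(K),\qquad0\le d(K)-d(U)\le\tfrac12\sqrt{V(U)-V(K)} .
\end{equation}
In both parts we run the method on the groups with $\delta=1/10$. Let $U$ be the union of the $m'$ selected groups. Let $U_0$ be a union of at most $s$ groups containing the inputs of a nearest $s$-junta, so that $d(U_0)\le d_s$.

\noindent$\bullet$ For part 1, use Lemma \ref{l:group} with $m=\lfloor4s/\eps^2\rfloor$ and $\beta=\eps^2$, and take $\eta=1$, $\lambda=\eps^2/(2s)$. Inequality \eqref{e:extra} with $K=\emptyset$ gives $m'\le m$. By the lemma and \eqref{e:dist}, $d(U)\ge d_m-\eps/2$. By \eqref{e:miss} and \eqref{e:dist},
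\[
d(U)\le d(U\cap U_0)\le d(U_0)+\eps/2\le d_s+\eps/2 .
\]
It remains to estimate $d(U)$ within $\eps/2$. For each of $k$ independent base points, take the absolute value of the mean of $k$ values $f(X^U)$, and average the results. This estimates $\E|Y_U|$ with bias and standard deviation at most $k^{-1/2}$. So $k=\mathcal O(\eps^{-2})$ gives the required accuracy with probability at least $9/10$.

\noindent$\bullet$ For part 2, use the lemma with $m=2s$ and $\beta=\eps$, and take $\eta=1/9$, $\lambda=5\eps/s$. If $d_s\le\eps$, comparison with $U_0$ in \eqref{e:oracle} gives
\[
R(U)+\lambda m'\le\tfrac{10}9(4\eps+5\eps)=10\eps,
\]
so $m'\le2s$ and $R(U)\le10\eps$. If $d_{2s}\ge6\eps$ and $m'\le2s$, the lemma and \eqref{e:dist} give $R(U)\ge12\eps-\eps=11\eps$. We therefore reject if $m'>2s$, and otherwise test $R(U)\le10\eps$ against $R(U)\ge11\eps$. Since $R(U)=2\,\Prob(f(X)\ne f(X^U))$, this takes $\mathcal O(1/\eps)$ queries for an error probability of $1/10$.

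In both parts $\log H=\mathcal O(\log(s/\eps))$, which gives the stated budgets. The total failure probability is at most $3/10$.
\end{proof}

\end{document}
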